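# A RANDOMIZED SECANT METHOD WITH POLYNOMIAL COMPLEXITY FOR STRONGLY MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a randomized quasi-Newton method whose matrix is changed only by rank-one secant corrections, some of them damped. The correction is an indefinite version of Martínez's "dense-dense" update. Let $F:\mathbb R^n\to\mathbb R^n$ be a Borel map, strongly monotone with a known modulus and Lipschitz up to bounded jumps, with condition number $\kappa$. With high probability, the method reduces an initial error bound by a factor $\varepsilon$ in $O((n+\ln \ell)^2\ell)$ iterations, where $\ell=\ln(3n\kappa/\varepsilon)$. An iteration uses at most three values of $F$ and $O(n^2)$ operations. This is essentially the bound of the ellipsoid method, and it requires neither symmetry nor continuity. If $F$ is Lipschitz and has a Hölder continuous Jacobian near the solution, then, with high probability, the method either terminates or eventually takes only full, undamped secant steps and converges q-superlinearly. The absolute constants in our bounds are very large.

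## 1. INTRODUCTION

Our subject is the number of evaluations of $F:\mathbb R^n\to\mathbb R^n$ that a secant method needs in order to solve

$$F(x)=0. \tag{1.1}$$

The basic iteration of a rank-one secant method is

$$x^{k+1}=x^k-B_k^{-1}F(x^k),\qquad B_{k+1}=B_k+\frac{(y-B_ks)v^T}{v^Ts}, \tag{1.2}$$

where $s=x^{k+1}-x^k$ and $y=F(x^{k+1})-F(x^k)$. Broyden's two methods [1] use $v=s$ and $v=B_k^Ty$. Both converge locally and superlinearly on smooth problems [2].

Martínez [14] wrote $B_k=A_k^{-1}R_k$ and corrected the two factors together by a least-change rule. His "dense-dense" method, in which both factors are unrestricted, interpolates between Broyden's methods, and he conjectured that it is more stable than either. That conjecture suggests a broader question: how stable can a secant update be? In particular, can it remain useful when the Jacobian varies arbitrarily fast, or does not exist?

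The available theory relies on smoothness. Li and Fukushima [12] made a Broyden-like method globally convergent by a line search, without a complexity bound. Rodomanov and Nesterov [19] obtained bounds for BFGS in which the condition number $\kappa$ enters logarithmically, but these are local and concern minimization. For strongly monotone Lipschitz equations, Jiang and Mokhtari [9] proved the global linear rate $(1+1/(30\kappa))^{-k}$ for the squared error, together with an explicit superlinear rate. Both of their bounds depend polynomially on $\kappa$, and the second also depends on a Lipschitz constant of the Jacobian.

Experiments suggest that more is true. Lewis and Overton [11] observed linear convergence of BFGS on many nonsmooth functions. Guo and Lewis [7] interpreted secant updates as rescalings akin to Shor's space dilations [20], and proved convergence in special cases.

General bounds polynomial in $n$ and $\ln(1/\varepsilon)$ are known for cutting-plane methods. The ellipsoid method [13,20] needs $O(n^2\ln(1/\varepsilon))$ evaluations, and Vaidya's method [21] reduces the factor $n^2$ to about $n$. One can run such a method alongside a secant method, but this says nothing about secant updates.

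In this paper we show that secant updates can themselves do the work of the ellipsoid method. We assume that $F$ is Borel measurable and that, for all $x,z\in\mathbb R^n$,

$$(F(z)-F(x))^T(z-x)\ge\mu\|z-x\|^2, \tag{1.3}$$

$$\|F(z)-F(x)\|\le L(\|z-x\|+D). \tag{1.4}$$

Here $\mu>0$, and $D>0$ bounds the distance from $x^0$ to the solution. The numbers $\mu$ and $D$ are given, but $L$ is not. We put $\kappa=L/\mu\ge1$. Condition (1.4) allows jumps, as in subgradient maps.

Our method reaches accuracy $\varepsilon D$, with high probability, after

$$O\big((n+\ln\ell)^2\,\ell\big)\ \text{evaluations},\qquad \ell=\ln(3n\kappa/\varepsilon).$$

Its matrix is never restarted or rescaled. On smooth Lipschitz problems it eventually reduces to (1.2), again with high probability. We know of no earlier bound polynomial in $n$ and $\ln(\kappa/\varepsilon)$ for a method whose matrix is built by secant updates alone, even for Lipschitz $F$.

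The idea is the following. A secant correction increases the underlying metric along $y$ and decreases it along a direction that depends on $s$. By monotonicity, a short step pays for the effect of the increase on the error. If $s$ is random, monotonicity also forces the decrease to act on the error, whatever its direction.

Several ingredients are borrowed:

- Special iterations and damped corrections go back to Powell [18]; see also [16].
- Random updating directions were used for smooth and linear problems in [6,10].
- Balancing a radius against a determinant is the principle of the ellipsoid method.
- Formula (3.2) below is Fitzpatrick's function [4] for a linear map.
- The potential in Lemma 3.5 plays the role of the function of Byrd and Nocedal [3].

### NOTATION

$\|\cdot\|$ is the 2-norm, and $\preceq$ is the order of symmetric matrices.

$\mathcal P$ is the set of matrices $B$ whose symmetric part $S=(B+B^T)/2$ is positive definite. For $B\in\mathcal P$ we put

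$$U=BS^{-1}B^T,\qquad\text{so that}\qquad U^{-1}=(B^{-1}+B^{-T})/2 .$$

We write $\|v\|_S^2=v^TSv$, $\langle g,g'\rangle_*=g^TS^{-1}g'$ and $\|g\|_*^2=\langle g,g\rangle_*$. Subscripts and accents on $B$ carry over to $S$ and $U$.

## 2. THE NEW METHOD

The dense-dense update of $(A,R)$ minimizes $\alpha\|A_+-A\|_F^2+(1-\alpha)\|R_+-R\|_F^2$ subject to $R_+s=A_+y$. For a suitable multiplier $l\in\mathbb R^n$, its solution is

$$A_+=A+ly^T/\alpha,\qquad R_+=R-ls^T/(1-\alpha).$$

So, with $B=A^{-1}R$, we have $R_+u=A_+Bu$ whenever $\alpha s^Tu+(1-\alpha)y^TBu=0$. In other words, the new graph contains $(s,y)$ and the part of the old graph that is orthogonal to $(s,y)$.

The same construction makes sense for any quadratic form $\alpha\|s\|^2+\beta\|y\|^2+2\gamma s^Ty$, definite or not. It gives (1.2) with

$$v=\alpha s+\beta B^Ty+\gamma(y+B^Ts). \tag{2.1}$$

**EXAMPLE 1.** For $\gamma=0$ and $\beta=1-\alpha$ we recover the dense-dense updates. Broyden's updates correspond to $\alpha=1$ and $\alpha=0$.

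**EXAMPLE 2.** For $\alpha=\beta=0$ and $\gamma=1$ we obtain $v=y+B^Ts$. This is the sum of the vectors used in the updates of Pearson and McCormick [17].

For $n\ge2$, the second example is the only update (2.1) that cannot break down when $B\in\mathcal P$ and $s^Ty>0$. It suffices to work in the first two coordinates.

- Take $s=(1,0)^T$, $Bs=(2,1)^T$ and $y=(1,t)^T$. Then $v^Ts=\alpha+\beta(2+t)+3\gamma$, which vanishes for some $t$ if $\beta\ne0$.
- Take $y=(1,0)^T$, $B^{-1}y=(2,1)^T$ and $s=(1,t)^T$. Then $v^TB^{-1}y=\alpha(2+t)+\beta+3\gamma$. If $\alpha\neq0$, this vanishes for some $t$, and the new matrix is singular or undefined.

Lemma 3.1 will show that Example 2 never breaks down.

Given $B\in\mathcal P$ and a pair $(s,y)$, we shall always write

$$r=y-Bs,\qquad w=y+B^Ts,\qquad a=s^Ty,\qquad b=s^TBs.$$

All our updates have the form

$$B_+=B+\frac{rw^T}{c},\qquad c\ge w^Ts=a+b. \tag{2.2}$$

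The choice $c=a+b$ gives $B_+s=y$, and a larger $c$ damps the correction.

We must also say what a solution is when $F$ has jumps. The map $F-\mu I$ has a maximal monotone extension $\mathcal M$, and $\mu I+\mathcal M$ is onto by Minty's theorem [15]. Take $x^*$ with $-\mu x^*\in\mathcal M(x^*)$. Then

$$F(x)^T(x-x^*)\ge\mu\|x-x^*\|^2\quad\text{for all }x. \tag{2.3}$$

Only one point satisfies (2.3), as we see by testing two candidates at their midpoint. It is the zero of $F$ whenever $F$ has one, in particular when $F$ is continuous. By (2.3),

$$\|x-x^*\|\le\|F(x)\|/\mu,$$

so a bound $D\ge\|x^0-x^*\|$ is always available.

**ALGORITHM.** Set $B_0=\mu I$, $\rho_0=2\sqrt\mu D$, and

$$\chi=\frac{10^{-7}}{n},\qquad \tau_j=\frac1{\max\{10^{13}n,\ 3\ln(j+1)\}},\quad j=0,1,\dots$$

At iteration $k$, write $(x,B,\rho)=(x^k,B_k,\rho_k)$, and stop if $F(x)=0$. Otherwise compute the next triple $(x_+,B_+,\rho_+)$ as follows.

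*Step 1 (ordinary iteration).* Put $s=-B^{-1}F(x)$, $\hat x=x+s$ and $y=F(\hat x)-F(x)$. Let $\hat B$ be given by (2.2) with $c=a+b$, and let

$$\hat\rho=2(\operatorname{tr}\hat U)^{1/2}\|F(\hat x)\|/\mu .$$

If $\hat\rho^2\le\frac12\rho^2(\det\hat S/\det S)^\chi$, the next triple is $(\hat x,\hat B,\hat\rho)$. Otherwise discard these quantities and go to Step 2.

*Step 2 (special iteration).* Let $\tau=\tau_j$, where $j$ is the number of earlier special iterations, and put $h=100\tau\rho$. Draw $s$ uniformly from the ellipsoid

$$\left\|s+2h\,\frac{S^{-1}F(x)}{\|F(x)\|_*}\right\|_S\le h. \tag{2.4}$$

Put $y=F(x+s)-F(x)$ and $m=\max\{\|F(x)\|_*,\|w\|_*\}$, and set

$$B_+=B+\frac{\tau}{m^2}\,rw^T, \tag{2.5}$$

$$x_+=x-\frac{3\tau\rho}{m}\,U_+^{-1}\big(F(x)+F(x+s)\big), \tag{2.6}$$

$$\rho_+^2=\rho^2\exp(-\tau^2)\,(\det S_+/\det S)^\chi. \tag{2.7}$$

An iteration uses at most three new values of $F$. It changes $B$ and $B^{-1}$ by rank at most one, and $S$ and $U$ by rank at most two. Hence these matrices and a Cholesky factor of $S$ can be maintained in $O(n^2)$ operations [5]. We work in exact real arithmetic, counting elementary functions and random scalars at unit cost.

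## 3. CONVERGENCE RESULTS

Throughout this section, $F$ is Borel measurable, (1.3) and (1.4) hold, and $D\ge\|x^0-x^*\|$.

Since $w-r=2Ss$, $s^Tw=a+b$ and $s^Tr=a-b$, we have $\|w\|_*^2=\|r\|_*^2+4a$. For $a>0$, this identity and the Cauchy–Schwarz inequality give

$$\|r\|_*\le\|w\|_*,\qquad \|s\|_S\le\|w\|_*,\qquad a+b\le\|s\|_S\|w\|_*\le\|w\|_*^2. \tag{3.1}$$

In particular, (2.5) is of the form (2.2), with $c=m^2/\tau$.

We shall use the representation

$$e^TUe=\max_v\,\{2e^TBv-v^TBv\}. \tag{3.2}$$

Taking $v=e$ shows that $S\preceq U$.

The first lemma shows that the algorithm is well defined and limits the deterioration of its matrices.

**LEMMA 3.1.** Let $B\in\mathcal P$ and $a>0$, and let $B_+$ be given by (2.2). Then $B_+\in\mathcal P$,

$$S_+^{-1}\preceq S^{-1}+\frac{ss^T}{c-b},\qquad U_+\preceq U+\frac{yy^T}{c-b}, \tag{3.3}$$

and $Q=\det S_+/\det S$ satisfies

$$Q=\Big(1+\frac{\langle r,w\rangle_*}{2c}\Big)^2-\frac{\|r\|_*^2\|w\|_*^2}{4c^2}=\frac{(c+a-b)^2+(c-b)\|r\|_*^2}{c^2}. \tag{3.4}$$

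**PROOF.** Given $v$, put $t=w^Tv/c$ and $u=v-ts$. Then $B_+v=Bu+ty$ and $w^Tu=t(c-a-b)$. Therefore

$$v^TB_+v=u^TBu+t\,w^Tu+t^2a=u^TBu+t^2(c-b).$$

Since $c-b\ge a>0$, this is positive for $v\ne0$.

Substitute these expressions in (3.2), written for $B_+$, and maximize over $u$ and $t$ independently. This gives the second inequality of (3.3). The first follows in the same way from $g^TS_+^{-1}g=\max_v\{2g^Tv-v^TB_+v\}$.

The first equality in (3.4) is the determinant formula for $S_+=S+(rw^T+wr^T)/(2c)$. The second follows from $\langle r,w\rangle_*=\|r\|_*^2+2(a-b)$ and $\|w\|_*^2=\|r\|_*^2+4a$. ∎

By (1.3), $c-b\ge a\ge\mu\|s\|^2$ in every iteration. Thus

$$U_k\succeq S_k\succeq\frac{\mu}{k+1}I. \tag{3.5}$$

The next lemma separates the two effects of a damped correction.

**LEMMA 3.2.** Consider a special iteration. For any $e\in\mathbb R^n$, put

$$V=e^TUe,\qquad f=S^{-1}B^Te,\qquad\theta=w^Tf,\qquad q=y^Te.$$

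Then $\|f\|_S^2=V$, $|q|\le\|w\|_*\sqrt V$, and

$$(1-\tau)V\le e^TU_+e\le V+\frac{\tau}{m^2}\Big(3q^2-\frac{\theta^2}2\Big). \tag{3.6}$$

**PROOF.** Put $f'=2e-f$ and $\theta'=r^Tf'$. From $Sf=B^Te$ we obtain $\|f\|_S^2=\|f'\|_S^2=V$ and $Bf=B^Tf'$. The last identity gives $\theta+\theta'=2q$. By (3.1), $|\theta|$ and $|\theta'|$ are at most $\|w\|_*\sqrt V$, and hence so is $|q|$.

Put $\omega=\tau/m^2$. Writing $v=f+d$ in (3.2) for $B_+$, we find

$$e^TU_+e=V+\max_d\big\{\omega(\theta+w^Td)(\theta'-r^Td)-\|d\|_S^2\big\}.$$

The choice $d=0$ gives the lower bound in (3.6).

For the upper bound, the expression in braces is at most

$$\omega\theta\theta'+\omega m(|\theta|+|\theta'|)\|d\|_S-(1-\tau)\|d\|_S^2\le\omega\big[\theta\theta'+\tau(\theta^2+\theta'^2)\big].$$

Now use $\theta'=2q-\theta$, $\theta'^2\le8q^2+2\theta^2$ and $2q\theta\le\frac52q^2+\frac25\theta^2$. The bracket is then at most

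$$\big(\tfrac52+8\tau\big)q^2-\big(\tfrac35-3\tau\big)\theta^2\le3q^2-\theta^2/2. \qquad ∎$$

From now on we take $e=x-x^*$, and put $V_+=(x_+-x^*)^TU_+(x_+-x^*)$. In a special iteration we also write

$$\sigma=\|w\|_*/m\le1,\qquad\nu=h/m.$$

By (2.4),

$$h\le\|s\|_S\le3h,\qquad F(x)^Ts\le-h\|F(x)\|_*. \tag{3.7}$$

Together with (3.1), this gives $h\le\|w\|_*$ and $a\le3h\|w\|_*$.

We now show that the step (2.6) pays for the term $3q^2$ in (3.6).

**LEMMA 3.3.** In a special iteration with $V\le\rho^2$,

$$V_+\le V-\frac{\tau\theta^2}{2m^2}+\tau^2\rho^2(12000\sigma^2-20), \tag{3.8}$$

$$\ln Q\ge\tau(\sigma^2/4-18\nu^2). \tag{3.9}$$

**PROOF.** Put $g=F(x)+F(x+s)$, $G=g^Te$ and $\eta=3\tau\rho/m$. By (2.3) and (3.7),

$$F(x)^Te\ge0,\qquad F(x+s)^Te\ge-F(x+s)^Ts\ge h\|F(x)\|_*-a.$$

Since $q=G-2F(x)^Te$ and $-q=G-2F(x+s)^Te$, it follows that

$$G\ge h\|F(x)\|_*-a,\qquad|q|\le G+2a.$$

Lemma 3.2 also gives $|q|\le m\rho$. So

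$$3\tau q^2/m^2\le\eta(G+2a). \tag{3.10}$$

The bound on $|q|$ in Lemma 3.2 holds for every vector $e$, so $y^TU^{-1}y\le m^2$. Since $g=2F(x)+y$ and $U\succeq S$, we obtain $g^TU^{-1}g\le9m^2$. The lower bound in (3.6), which also holds for every vector, then gives $g^TU_+^{-1}g\le10m^2$.

Therefore, by (2.6), (3.6) and (3.10),

$$\begin{aligned}V_+&=e^TU_+e-2\eta G+\eta^2g^TU_+^{-1}g\\&\le V-\frac{\tau\theta^2}{2m^2}+\eta(2a-G)+90\tau^2\rho^2.\end{aligned}$$

By the definition of $m$, $\|F(x)\|_*\ge m(1-\sigma)$. Hence

$$\eta(2a-G)\le\eta\big(3a-h\|F(x)\|_*\big)\le\eta hm(10\sigma-1)=300\tau^2\rho^2(10\sigma-1).$$

Since $3000\sigma-210\le12000\sigma^2-20$, this proves (3.8).

By (3.4) and (3.1), $Q\ge1+t$, where $t=\tau\langle r,w\rangle_*/m^2-\tau^2\sigma^4/4$ and $|t|\le2\tau\sigma^2$. Moreover,

$$\langle r,w\rangle_*=\|w\|_*^2-2s^Tw\ge\|w\|_*^2-6h\|w\|_*\ge\tfrac12\|w\|_*^2-18h^2.$$

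Thus $\ln Q\ge t-t^2\ge\tau(\sigma^2/2-18\nu^2)-5\tau^2\sigma^2$, which implies (3.9). ∎

Randomness enters through the following fact, proved in the Appendix. Suppose that a measurable set $\mathcal B$ meets every line of some fixed direction in a set of $S$-diameter at most $th$. If $s$ is uniform in (2.4), then

$$\Pr(s\in\mathcal B)\le t\sqrt{n/\pi}. \tag{3.11}$$

Put $Z=V/\rho^2$ and $Z_+=V_+/\rho_+^2$. The next lemma is the key to the analysis.

**LEMMA 3.4.** In a special iteration:

(i) If $Z\le1/4$, then $Z_+\le1/3$.

(ii) If $1/4<Z\le1$ and $0<\lambda\le1/\tau$, then $\mathbb E\,Z_+^\lambda\le Z^\lambda$, where the expectation is over $s$.

**PROOF.** In case (i), (2.7) and Lemma 3.3 give

$$Z_+\le(\tfrac14+12000\tau^2)\exp(\tau^2+18\chi\tau)\le\tfrac13.$$

In case (ii) we have $1\le\rho^2/V<4$ and $48000\tau\le\chi/8$. Using $1+t\le\exp t$ in (3.8), and then (2.7) and (3.9), we obtain $Z_+\le Z\exp X$, where

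$$X=\chi\tau\Big(18\nu^2-\frac{\sigma^2}8\Big)-\frac{\tau\nu^2\theta^2}{2h^2V}.$$

The number $\nu_0=\min\{1,h/\|F(x)\|_*\}$ does not depend on $s$. Since $h\le\|w\|_*$, we have $\nu\le\nu_0\le\sigma$. Put $\Delta=18\chi\tau\nu_0^2$. Then

$$X\le\Delta\ \text{ always},\qquad X\le-\Delta/144\ \text{ if }\ |\theta|\ge6h\sqrt{\chi V}.$$

Regard $\theta$ as a function of $s$:

$$\theta(s)=f^T\big(F(x+s)-F(x)\big)+f^TB^Ts.$$

The vector $f$ does not depend on $s$. For $t>0$, the monotonicity of $F$ gives

$$\theta\big(s+tf/\|f\|_S\big)-\theta(s)\ge t\|f\|_S=t\sqrt V.$$

So the set where $|\theta|<6h\sqrt{\chi V}$ meets each line parallel to $f$ in a set of $S$-diameter at most $12h\sqrt\chi$. By (3.11), its probability is at most $12\sqrt{n\chi/\pi}<1/400$.

Since $\lambda\Delta\le1$, we conclude that

$$\mathbb E\exp(\lambda X)\le\frac{1+2\lambda\Delta}{400}+\frac{399}{400}\Big(1-\frac{0.9\,\lambda\Delta}{144}\Big)\le1. \qquad ∎$$

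We can now prove the main result. It is stated in terms of the computable error estimate

$$E_k=\min\big\{\|F(x^k)\|/\mu,\ \ \rho_k\sqrt{(k+1)/\mu}\,\big\}.$$

Let $\Omega$ be the event that $V_k\le\rho_k^2$ at every iterate.

**THEOREM 3.1.** Under the assumptions of this section:

(i) $\Pr(\Omega)\ge1-\exp(-100n)$, and on $\Omega$ every iterate satisfies $\|x^k-x^*\|\le E_k$.

(ii) Let $0<\varepsilon\le1$ and $\ell=\ln(3n\kappa/\varepsilon)$. In every run, $E_k\le\varepsilon D$ for some

$$k\le C(n+\ln\ell)^2\ell,$$

where $C$ is an absolute constant.

**PROOF.** (i) We use a drift argument of the kind studied by Hajek [8]. Initially $V\le\rho^2/4$. The same inequality holds after every ordinary iteration, by (2.3) and the definition of $\hat\rho$.

Suppose that $\Omega$ fails. By Lemma 3.4(i), the first value $Z>1$ is reached by consecutive special iterations, all starting with $1/4<Z\le1$. The first of these starts with $Z\le1/3$.

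Fix $j$, and suppose that special iteration number $j$ starts with $1/4<Z\le1/3$. Follow the process until $Z$ leaves $(1/4,1]$ or the next iteration is not special. Put $\lambda=1/\tau_j$. The sequence $(\tau_j)$ is nonincreasing, so Lemma 3.4(ii) shows that the stopped process $Z^\lambda$ is a nonnegative supermartingale. It exceeds $1$ with probability at most $3^{-\lambda}\le\exp(-1/\tau_j)$.

Since $1/\tau_j\ge10^{13}n/3+2\ln(j+1)$, we obtain

$$1-\Pr(\Omega)\le\exp(-10^{13}n/3)\sum_{j\ge0}(j+1)^{-2}\le\exp(-100n).$$

The error bound follows from (2.3) and (3.5).

(ii) The algorithm is invariant under changes of the units of $x$ and $F$. So we may assume $\mu=D=1$ and $L=\kappa$.

Put $u_k=\max\{1,\|U_k\|\}$. Each of the first $k$ iterations multiplies $\rho^2(\det S)^{-\chi}$ by at most $\exp(-\tau_k^2)$. Since $\det S_k\le u_k^n$ and $n\chi\le1/2$,

$$\rho_k^2\le4u_k^{1/2}\exp(-k\tau_k^2). \tag{3.12}$$

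Suppose that $E_k>\varepsilon$ for all $k\le K$, where $K\ge1$. Consider an iteration $k<K$.

If it is ordinary, then $4\|U_{k+1}\|\varepsilon^2\le\rho_{k+1}^2\le4u_{k+1}^{1/2}$. Hence $u_{k+1}\le\varepsilon^{-4}$.

If it is special, then $c-b\ge\|s\|^2$. Also $c\ge b/\tau$, so

$$c-b\ge b\ge h^2\ge\tau_K^2\varepsilon^2/K.$$

By (1.4), $\|y\|^2\le2\kappa^2(\|s\|^2+1)$. Thus (3.3) gives $u_{k+1}\le u_k+4\kappa^2K/(\tau_K^2\varepsilon^2)$.

Together, the two cases imply $u_K\le5\kappa^2K^2/(\tau_K^2\varepsilon^4)$. Inserting this in (3.12), and using $\rho_K^2>\varepsilon^2/(2K)$, we find

$$K\tau_K^2<\ln\frac{18\kappa K^2}{\tau_K\varepsilon^4}. \tag{3.13}$$

Take $K=\lfloor C(n+\ln\ell)^2\ell\rfloor$ with $C\ge3$. Up to absolute constants, the left side of (3.13) is at least $C\ell/\ln^2C$, and the right side is at most $\ell\ln C$. For a sufficiently large absolute $C$, this is a contradiction. ∎

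We turn to superlinear convergence, keeping the normalization $\mu=D=1$. Assume, in addition, that $F$ is $L$-Lipschitz and is $C^1$ near $x^*$, where its Jacobian satisfies

$$\|J(x)-J^*\|\le M\|x-x^*\|^p,\qquad J^*=J(x^*),\quad p>0. \tag{3.14}$$

The symmetric part $S^*$ of $J^*$ satisfies $S^*\succeq I$. For $B\in\mathcal P$, define

$$\Psi(B)=\ln\det\frac{B+J^{*T}}2-\frac12\ln\det S-\frac12\ln\det S^*.$$

**LEMMA 3.5.** The function $\Psi$ is nonnegative and vanishes only at $J^*$. Its sublevel sets are compact subsets of $\mathcal P$. If $(s,y)$ is a secant pair of $F$ with $s\ne0$ and $\|y-J^*s\|\le\delta\|s\|$, then the update (2.2) satisfies

$$\Psi(B_+)\le\Psi(B)+2\kappa\delta-\frac12\ln\Big(1+\frac{\|r\|_*^2}{4c}\Big). \tag{3.15}$$

**PROOF.** Let $\lambda_i>0$ be the eigenvalues of $(S^*)^{-1}S$. Let $W$ be the skew part of $(S+S^*)^{-1/2}(B-J^*)(S+S^*)^{-1/2}$. Then

$$\Psi(B)=\sum_i\ln\frac{\lambda_i^{1/2}+\lambda_i^{-1/2}}2+\ln\det(I+W),$$

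and $\det(I+W)\ge1+\|W\|^2$. The assertions about the sign, the zero and the sublevel sets follow.

Put $N=B+J^{*T}$, so that $\|N^{-1}\|\le1$. We have

$$w=N^Ts+(y-J^*s),\qquad N^{-1}r=N^{-1}(y+J^{*T}s)-s.$$

Thus $\|N^{-1}r\|\le3\kappa\|s\|$. Using $\|s\|^2\le a$ and $c+a-b\ge2a$, we obtain

$$\frac{\det(B_++J^{*T})}{\det N}=1+\frac{w^TN^{-1}r}c\le\frac{c+a-b+3\kappa\delta a}c\le\frac{c+a-b}c\,(1+2\kappa\delta).$$

Now combine this with the second expression in (3.4), noting that $(c+a-b)^2\le4c(c-b)$. ∎

**THEOREM 3.2.** Let the assumptions of Theorem 3.1 hold. Suppose that $F$ is Lipschitz, is $C^1$ near $x^*$, and satisfies (3.14) there. Then, almost surely on $\Omega$, there are only finitely many special iterations, and $x^k$ reaches $x^*$ or converges to it q-superlinearly.

**PROOF.** Consider an infinite run in $\Omega$. By (3.3), $u_k\le1+k\kappa^2$. So, by (3.12), $\rho_k$ decreases faster than any power of $1/k$.

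By (3.5), $x^k$ and the points $x^k+s$ of Steps 1 and 2 lie within $O(k^{3/2}\rho_k)$ of $x^*$. Hence, for large $k$, the pairs used in iteration $k$ satisfy

$$\|y-J^*s\|\le\delta_k\|s\|,\qquad\text{with}\quad\sum_k\delta_k<\infty.$$

By Lemma 3.5, $\Psi(B_k)$ converges, the matrices $B_k$ and $\hat B_k$ stay in a compact subset of $\mathcal P$, and

$$\sum_k\|r_k\|_*^2/c_k<\infty, \tag{3.16}$$

where the sum is over the updates actually performed.

Suppose that there are infinitely many special iterations. We claim that, almost surely, $B_k\to J^*$.

Put $Y=S^{-1/2}(J^*-B)S^{-1/2}$, and let $z$ be a leading right singular vector of $Y$, of unit length. Applying (3.11) to the slab $|z^TS^{1/2}s|<h/(4\sqrt n)$, we see that

$$\|(J^*-B)s\|_*\ge\|Y\|\,h/(4\sqrt n) \tag{3.17}$$

holds with conditional probability at least $1/2$ in each special iteration. By the strong law for bounded martingale differences, almost surely (3.17) holds in at least a third of the first $j$ special iterations, for all large $j$.

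If $\lim\Psi(B_k)>0$, then $\|Y\|$ is eventually bounded away from zero. In every sufficiently late special iteration satisfying (3.17), $\|r\|_*$ is then at least a fixed multiple of $h=100\tau\rho$. Moreover $m=O(\rho)$, because $F$ is Lipschitz and $V\le\rho^2$. So $\|r\|_*^2/c=\tau\|r\|_*^2/m^2$ is at least a fixed multiple of $\tau^3$. Since $j\tau_j^3\to\infty$, this contradicts (3.16). Hence $\Psi(B_k)\to0$, which proves the claim.

The trial point of Step 1 now satisfies

$$\|F(\hat x)\|=\|y-B_ks\|=o(\|s\|),\qquad\|s\|=O(\rho_k).$$

Thus $\hat\rho=o(\rho_k)$, while $\det\hat S_k/\det S_k$ is bounded away from zero. So all sufficiently late iterations are ordinary, contrary to our supposition.

Therefore, from some point on, $r_k=F(x^{k+1})$ and $c_k=a+b=O(\|x^{k+1}-x^k\|^2)$. By (2.3) and (3.16),

$$\|x^{k+1}-x^*\|\le\|F(x^{k+1})\|=o(\|x^{k+1}-x^k\|).$$

The triangle inequality gives $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. ∎

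## 4. SOME PROBLEMS WITHOUT STRONG MONOTONICITY

Because $\kappa$ enters Theorem 3.1 only logarithmically, a very small regularization is affordable.

### A. MONOTONE EQUATIONS

Let $T:\mathbb R^n\to\mathbb R^n$ be monotone and Borel measurable. Suppose that, for known $\Gamma,d>0$ and all $x,z$,

$$\|T(x^0)\|\le\Gamma,\qquad\|T(z)-T(x)\|\le\Gamma(1+\|z-x\|/d).$$

This covers Lipschitz monotone maps and the operators of Lipschitz convex-concave saddle problems. For $0<\varepsilon\le1$, apply the algorithm to

$$F(x)=T(x)+\mu(x-x^0),\qquad\mu=\varepsilon\Gamma/d,\qquad D=d/\varepsilon,$$

and stop as soon as $E_k\le\varepsilon d/4$.

**COROLLARY 4.1.** This procedure stops after $O((n+\ln\ell)^2\ell)$ evaluations, where $\ell=\ln(3n/\varepsilon)$. With probability at least $1-\exp(-100n)$, its last iterate $x$ satisfies

$$\sup_{\|z-x^0\|\le d}T(z)^T(x-z)\le\varepsilon\Gamma d.$$

**PROOF.** We have $D\ge\|F(x^0)\|/\mu$, and (1.4) holds with $\kappa=2/\varepsilon$. Apply Theorem 3.1 with accuracy $\varepsilon^2/4$. For $\|z-x^0\|\le d$, (2.3) gives

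$$T(z)^T(x^*-z)\le\mu d\|z-x^*\|-\mu\|z-x^*\|^2\le\varepsilon\Gamma d/4.$$

Since $\|T(z)\|\le3\Gamma$, on $\Omega$ we also have $T(z)^T(x-x^*)\le3\varepsilon\Gamma d/4$. Adding the two bounds completes the proof. ∎

### B. NONSMOOTH CONVEX MINIMIZATION

Let $\varphi$ be convex on $\mathbb R^n$ with Lipschitz constant $\Gamma/2$, and let $T$ be a Borel selection of its subgradients. The minimizer of $\varphi(x)+\mu\|x-x^0\|^2/2$ satisfies (2.3), so it equals $x^*$. Hence, with the same cost and probability, the same procedure gives

$$\varphi(x)\le\varphi(x^*)+\varepsilon\Gamma d/8\le\min_{\|z-x^0\|\le d}\varphi(z)+\varepsilon\Gamma d.$$

## 5. FINAL REMARKS

The dense-dense update of [14] treats $s$ and $y$ symmetrically by acting on the graph of $B_k$. With positive weights it can break down on monotone data. With the form $s^Ty$ it cannot, and its damped, randomized version has polynomial complexity under (1.3) and (1.4).

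Theorem 3.1 remains true, with the same proof, if Step 1 is omitted. In that case the proof of Theorem 3.2 shows that, under its assumptions, $B_k\to J^*$ in almost every infinite run in $\Omega$. Thus the same corrections localize the solution of a nonsmooth problem and learn the Jacobian of a smooth one.

The result has limitations. Our constants were chosen to make the estimates easy to check and are far too conservative for computation. We report no numerical experiments. The number of evaluations is of about the order of the ellipsoid method, which is larger than that of the best cutting-plane methods. The proof uses both damping and randomness, so it does not settle the questions in [11] about unmodified BFGS.

It would be interesting to know whether the random directions can be chosen deterministically, and whether a secant method can replace the factor $n^2$ by $n$.

## APPENDIX. PROOF OF (3.11)

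After an affine change of variables, $s$ is uniform in the Euclidean unit ball, and $\mathcal B$ meets each line of a fixed direction in a set of length at most $t$. Let $v_n$ be the volume of that ball, with $v_0=1$. By Fubini's theorem, $\Pr(s\in\mathcal B)\le tv_{n-1}/v_n$.

The logarithmic convexity of Euler's gamma function gives $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ for $z>0$. Therefore

$$\frac{v_{n-1}}{v_n}=\frac{\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}\le\sqrt{\frac{n+1}{2\pi}}\le\sqrt{\frac n\pi}. \qquad ∎$$
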